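# Alternating Adaptation with Negative Decay: Exact Solution and Global Acceleration for a Fixed Target Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alada optimizer fits a rank-one matrix to a target by updating two factors in turn, each through a moving average with a nonnegative decay parameter. We ask which decay parameters make this rule reach the best fit fastest when the target is fixed. We assume a relative spectral gap $\gamma>0$, a start that misses no leading singular direction, and a first step with zero decay. At rank one, no decay sequence in $[0,1)$ beats the power method. A constant negative decay reduces the worst-case dependence on the gap from $\gamma^{-1}$ to the optimal $\gamma^{-1/2}$, from every such start. At any rank, the schedule $\beta_t=-t/(t+1)$ makes the nonlinear iteration exactly solvable by matrix orthogonal polynomials. With restarts, it reaches relative accuracy $\delta$ at rank $r$ in $\mathcal O(\gamma^{-1/2}(r\ln(2+\tau)+\ln(1/\delta)))$ steps, where $\tau$ is the tangent of the initial angle. To our knowledge, the acceleration of over-relaxed alternating least squares was previously established only locally and asymptotically.

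**Index Terms:** Alternating least squares, over-relaxation, low-rank approximation, matrix orthogonal polynomials

## I. Introduction

This paper concerns the factorization problem

$$\min_{P\in\mathbb R^{m\times r},\;Q\in\mathbb R^{n\times r}}\|V-PQ^\top\|^2. \tag{1}$$

Its rank-one case arises in memory-efficient optimization, where $V$ holds squared gradients and only the factors are stored. Adafactor [2] measures the error by the KL-divergence, whose minimizer has a closed form. The Alada method of He et al. [1] uses the Euclidean error (1), so it must approach the minimizer iteratively. Written for general rank, its rule is

$$\begin{cases}P_{t+1}=\beta_tP_t+(1-\beta_t)VQ_t(Q_t^\top Q_t)^{-1},\quad Q_{t+1}=Q_t,& t\text{ even},\\ Q_{t+1}=\beta_tQ_t+(1-\beta_t)V^\top P_t(P_t^\top P_t)^{-1},\quad P_{t+1}=P_t,& t\text{ odd}.\end{cases}\tag{2}$$

Algorithm 1 of [1] takes $r=1$ and a constant decay in $[0,1)$. Proposition 1 there states that an update does not increase the error of $U_t=P_tQ_t^\top$.

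That proposition remains true for decays in $[-1,0)$, and it says nothing about speed. We therefore ask: *among all decays that keep the error from increasing, which ones reach the best factorization fastest, and from which starting points?*

With $\beta_t=0$, rule (2) is subspace iteration [3]. With $\beta_t<0$, it is alternating least squares with over-relaxation. Oseledets, Rakhuba and Uschmajew [4] determined the best asymptotic rate of the latter for starts in a sufficiently small neighborhood of the solution. Such a result does not bound the number of steps from a general start, because (1) has saddle points and over-relaxed steps overshoot.

We give a global answer, assuming a spectral gap, a nondegenerate start and $\beta_0=0$. It rests on two structural facts. First, rule (2) also decreases a second objective, which separates the solution from the saddle points by a margin independent of the gap. Second, for $\beta_t=-t/(t+1)$, the iterates are given by the block Lanczos polynomials of a smeared copy of the spectrum. Together these facts yield a globally accelerated schedule at every rank. At rank one we also obtain a global rate for every constant decay in $(-1,1)$, with lower bounds that match up to constants.

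Throughout, $V$ is fixed, arithmetic is exact, and the denominators contain no stabilizer. Our results concern the factorization rule and make no claim about training with noisy, moving targets.

*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $e_k$ for the $k$-th coordinate vector. The Legendre polynomials $L_t$ and the Chebyshev polynomials $C_t$ are normalized by $L_t(1)=C_t(1)=1$.

## II. Preliminaries on alternating adaptation

Rule (2) is unaffected by padding with zeros and by orthogonal changes of basis on either side. We may therefore take

$$V=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\qquad \sigma_1\ge\dots\ge\sigma_d\ge0,$$

where $d=\max\{m,n\}>r$. Let $J$ be the projector onto the first $r$ coordinates, so that $V_r=J\Sigma$ is a best rank-$r$ approximation.

Let $Y_t$ be the factor held fixed in step $t$. Thus $Y_t=Q_t$ for even $t$ and $Y_t=P_t$ for odd $t$. With $Y_{-1}=P_0$, both cases of (2) become

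$$Y_{t+1}=\beta_tY_{t-1}+(1-\beta_t)\Sigma Y_t(Y_t^\top Y_t)^{-1},\tag{3}$$

and $Y_{t-1}Y_t^\top$ is $U_t$ or its transpose. The iteration is *well defined* if every $Y_t$ with $t\ge0$ has full column rank. We denote by $\Pi_t$ the orthogonal projector onto the range of $Y_t$.

The following two assumptions hold throughout.

**Assumption 1.** We have $\sigma_r>\sigma_{r+1}$. Put $\rho=\sigma_{r+1}/\sigma_r$ and $\gamma=1-\rho^2$.

**Assumption 2.** The upper $r\times r$ block $Y_0^{\rm top}$ of $Y_0$ is invertible. With $Y_0^{\rm bot}$ the remaining block, put

$$Z=Y_0^{\rm bot}(Y_0^{\rm top})^{-1},\qquad \tau=\|Z\|_2,\qquad \tau_k=\|Ze_k\|\le\tau.$$

The number $\tau$ is the tangent of the largest principal angle between the range of $Q_0$ and the leading right singular subspace. Assumption 2 holds for almost every $Q_0$, and $\tau$ may be arbitrarily large.

## III. Alternating adaptation with negative decay

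### A. A second objective

Let $R_t=\Sigma-Y_{t-1}Y_t^\top$ be the residual. Multiplying (3) by $Y_t^\top$ gives

$$R_t=\Sigma(I-\Pi_t)+R_t\Pi_t,\qquad R_{t+1}^\top=\Sigma(I-\Pi_t)+\beta_tR_t\Pi_t.\tag{4}$$

The two summands are orthogonal, so the Euclidean error does not increase when $|\beta_t|\le1$. This error is a poor measure of progress, since its value at a saddle point can exceed the minimum by only $\gamma\sigma_r^2$. We use instead

$$\mathcal F(R)=\|JR\|^2+\sum_{k\le r<j}\frac{(\sigma_kR_{jk}-\sigma_jR_{kj})^2}{\sigma_k^2-\sigma_j^2}.\tag{5}$$

This form is modelled on the conserved quantities of the discrete Garnier system [6]; see Section VI. Put

$$F_t=\mathcal F(R_t),\qquad D_t=\|J\Sigma(I-\Pi_t)\|^2=\sum_{k\le r}\sigma_k^2\bigl(1-(\Pi_t)_{kk}\bigr).$$

Thus $D_t$ is the part of $\|V_r\|^2$ that the current subspace misses.

**Proposition 1.** *If $Y_t$ has full column rank, then*

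$$F_t=D_t+\mathcal F(R_t\Pi_t),\qquad F_{t+1}=\beta_t^2F_t+(1-\beta_t^2)D_t.\tag{6}$$

*In particular, $D_t\le F_{t+1}\le F_t$ when $|\beta_t|\le1$. Moreover,*

$$F_t\le\sigma_r^2/4\quad\Longrightarrow\quad\|U_t-V_r\|^2\le3F_t.\tag{7}$$

*Proof.* For $k\le r<j$ we have

$$(\sigma_kR_{jk}-\sigma_jR_{kj})^2-(\sigma_kR_{kj}-\sigma_jR_{jk})^2=(\sigma_k^2-\sigma_j^2)(R_{jk}^2-R_{kj}^2).$$

Also $\|JR\|^2-\|JR^\top\|^2=\sum_{k\le r<j}(R_{kj}^2-R_{jk}^2)$. Hence $\mathcal F(R)=\mathcal F(R^\top)$.

The numerators in (5) are squared entries of $R\Sigma-\Sigma R^\top$. The summand $\Sigma(I-\Pi_t)$ in (4) contributes nothing to this matrix, because $\Sigma(I-\Pi_t)\Sigma$ is symmetric. Furthermore, $J\Sigma(I-\Pi_t)$ is orthogonal to $JR_t\Pi_t$. Therefore, for every real $b$,

$$\mathcal F\bigl(\Sigma(I-\Pi_t)+bR_t\Pi_t\bigr)=D_t+b^2\mathcal F(R_t\Pi_t).$$

Taking $b=1$ and $b=\beta_t$ proves (6).

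For (7), split $A=Y_{t-1}Y_t^\top$ into blocks after row and column $r$. Both $\|JR_t\|^2$ and $\|R_tJ\|^2$ are at most $F_t$. So the blocks $A_{11},A_{12},A_{21}$ contribute at most $2F_t$ to $\|A-V_r\|^2$, and the least singular value of $A_{11}$ is at least $\sigma_r/2$. Since $\operatorname{rank}A\le r$, we have $A_{22}=A_{21}A_{11}^{-1}A_{12}$. Hence $\|A_{22}\|^2\le4F_t^2/\sigma_r^2\le F_t$. ∎

### B. An exactly solvable schedule

We call $\beta_t=-t/(t+1)$ the *Legendre schedule*. It turns (3) into

$$(t+1)Y_{t+1}+tY_{t-1}=(2t+1)\,\Sigma Y_t(Y_t^\top Y_t)^{-1}.\tag{8}$$

Let $\xi_j^\top$ be row $j$ of $Y_0$. For matrix polynomials $A(y),B(y)$ with $r$ rows, define

$$\langle A,B\rangle=\sum_{j=1}^d\frac12\int_{-1}^1A(s\sigma_j)^\top\xi_j\xi_j^\top B(s\sigma_j)\,ds.\tag{9}$$

The block Lanczos method orthogonalizes polynomials against point masses $\xi_j\xi_j^\top$ placed at $\sigma_j$. In (9), each mass is spread uniformly over $[-\sigma_j,\sigma_j]$.

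On $\mathbb R^r$-valued polynomials, (9) is an inner product. Indeed, $\langle f,f\rangle=0$ forces $\xi_k^\top f$ to vanish on an interval for every $k\le r$, and these $\xi_k$ form a basis. Hence there is a unique $r\times r$ polynomial $\Phi_t(y)=y^tI+\cdots$ orthogonal to all polynomials of lower degree. The matrix $H_t=\langle\Phi_t,\Phi_t\rangle$ is positive definite.

**Theorem 1.** *Under the Legendre schedule the iteration is well defined, and $Y_t=\hat Y_tB_t$, where*

$$e_j^\top\hat Y_t=\xi_j^\top\Phi_t(\sigma_j),\qquad B_0=I,\qquad B_{t+1}=\frac{H_t^{-1}B_t^{-\top}}{t+1}.$$

*For every $k$ and every $T\ge1$,*

$$\sum_{t<T}(2t+1)(\Pi_t)_{kk}=\max_{f}\frac{(\xi_k^\top f(\sigma_k))^2}{\langle f,f\rangle},\tag{10}$$

*where $f$ ranges over the nonzero $\mathbb R^r$-valued polynomials of degree less than $T$.*

*Proof.* The form (9) is invariant under $y\mapsto-y$, so $\Phi_t(-y)=(-1)^t\Phi_t(y)$. Expand $y\Phi_t$ in the $\Phi_i$, with coefficients on the right. Parity and the identity $\langle A,yB\rangle=\langle yA,B\rangle$ give

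$$y\Phi_t=\Phi_{t+1}+\Phi_{t-1}H_{t-1}^{-1}H_t.\tag{11}$$

Here and below, terms with index $t-1$ are absent when $t=0$.

The polynomial $G_j=\Phi_t^\top\xi_j\xi_j^\top\Phi_t$ is even, so

$$G_j(\sigma_j)=\frac12\int_{-1}^1\frac{d}{ds}\bigl[sG_j(s\sigma_j)\bigr]\,ds.$$

Sum over $j$ and use that $y\Phi_t'-t\Phi_t$ has degree less than $t$. This yields

$$\hat Y_t^\top\hat Y_t=H_t+\langle y\Phi_t',\Phi_t\rangle+\langle\Phi_t,y\Phi_t'\rangle=(2t+1)H_t.\tag{12}$$

In particular, $\hat Y_t$ has full column rank. Evaluating (11) at the $\sigma_j$ and using (12), we obtain

$$(2t+1)\,\Sigma\hat Y_t(\hat Y_t^\top\hat Y_t)^{-1}=\hat Y_{t+1}H_t^{-1}+\hat Y_{t-1}H_{t-1}^{-1}.$$

Multiply on the right by $B_t^{-\top}$. Since $H_t^{-1}B_t^{-\top}=(t+1)B_{t+1}$ and $H_{t-1}^{-1}B_t^{-\top}=tB_{t-1}$, the matrices $\hat Y_tB_t$ satisfy (8). They start at $Y_0$, so they are the iterates.

By (12), $(2t+1)(\Pi_t)_{kk}=\|\xi_k^\top\Phi_t(\sigma_k)H_t^{-1/2}\|^2$. The columns of $\Phi_tH_t^{-1/2}$, for $t<T$, form an orthonormal basis of the vector polynomials of degree less than $T$. Both sides of (10) therefore equal the squared norm of the functional $f\mapsto\xi_k^\top f(\sigma_k)$. ∎

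Identity (10) allows us to bound the nonlinear iteration by choosing test polynomials, without following its path past the saddle points.

## IV. Implementation

### A. Restarts

A *cycle of length $N$* consists of $N$ steps of (2) with decays

$$0,\;-\tfrac12,\;-\tfrac23,\;\dots,\;-\tfrac{N-1}{N}.$$

Its first step discards the older factor. A cycle is thus a fresh run of the Legendre schedule from the current $Y_t$.

> **Algorithm 1** (restarted Legendre schedule)
>
> **Require:** $Q_0$, a bound $0<\hat\gamma\le\gamma$, and a bound $\Lambda\ge\max\{1,\ln(1+\tau^2)\}$.
> 1. Take $\lceil1+\Lambda\rceil$ steps with decay $0$.
> 2. Run one cycle of length $\lceil16r\Lambda/\sqrt{\hat\gamma}\,\rceil$.
> 3. Repeat cycles of length $\lceil16/\sqrt{\hat\gamma}\,\rceil$.

The first phase removes any dependence on $\sigma_1/\sigma_r$. The second brings $F_t$ below the level of the saddle points, and the third contracts it geometrically. The algorithm changes only the scalar $\beta_t$. It keeps the $(m+n)r$ stored numbers and the cost per step of (2), and it never evaluates $\mathcal F$ or (9).

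### B. Decay parameter settings at rank one

For $r=1$, restarts are unnecessary. It suffices to take $\beta_0=0$ and then the constant decay $\beta=\sqrt\gamma-1$.

Negative decays can produce negative entries, whereas a second moment estimate must be nonnegative. If $V$ is entrywise nonnegative, so is $V_1$, by the Perron–Frobenius theorem. One may then output the entrywise absolute value $|P_t||Q_t|^\top$, which is at least as close to $V_1$ as $U_t$ is.

## V. Convergence

The proofs of the theorems and the proposition in this section are in the appendices. The first bound concerns the Legendre schedule, which has no parameters.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Under the Legendre schedule, for every $T\ge1$,*

$$D_T\le F_T\le\frac{4}{T\sqrt\gamma}\sum_{k\le r}\sigma_k^2\ln(1+\tau_k^2)\le\frac{4\ln(1+\tau^2)}{T\sqrt\gamma}\,\|V_r\|^2.\tag{13}$$

The bound is logarithmic in $\tau$ for poor starts and quadratic in $\tau$ for good ones. These two regimes correspond to the second and third phases of Algorithm 1.

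**Theorem 3.** *Let Assumptions 1 and 2 hold. Algorithm 1 is well defined, and $\|V-U_t\|$ never increases. For every $\delta\in(0,1)$,*

$$\|U_t-V_r\|\le\delta\sigma_r\qquad\text{whenever}\qquad t\ge\frac{37\,\bigl(r\Lambda+\ln(1/\delta)\bigr)}{\sqrt{\hat\gamma}}.$$

**Remark (Comparison to Chebyshev acceleration).** Chebyshev iteration and the momentum power method [11] also have a $\gamma^{-1/2}$ dependence. Their parameter must locate $\sigma_{r+1}$ to an accuracy comparable with the gap. The only spectral information in Algorithm 1 is a lower bound on the relative gap. Underestimating it by a factor $c$ increases the bound by a factor $\sqrt c$.

We now turn to rank one and constant decay, the setting of Alada. Let $\theta_t$ be the angle between the lines spanned by $Y_t$ and $e_1$, so that $\tan\theta_0=\tau$.

**Theorem 4.** *Let $r=1$ and let Assumptions 1 and 2 hold. Take $\beta_0=0$ and $\beta_t=\beta\in(-1,1)$ for $t\ge1$. Put*

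$$\kappa=\frac1{1-\beta^2}+\frac{1+\beta}{(1-\beta)\gamma}.$$

*The iteration is well defined, $F_t<\sigma_1^2$ for all $t\ge1$, and*

$$\tan^2\theta_t\le\frac{F_t}{\sigma_1^2-F_t}\le2\tau^2\exp\Bigl(-\frac{t-1}{50\kappa}\Bigr).\tag{14}$$

**Remark (Impact of the decay).** The time scale $\kappa$ is correct up to a constant for every $\beta$. Linearizing at the solution in the mode $\sigma_2$ gives

$$z_{t+1}=\beta z_{t-1}+(1-\beta)\rho z_t.$$

Order its characteristic roots so that $\operatorname{Re}\lambda_1\ge\operatorname{Re}\lambda_2$. Then

$$|\lambda_1|\ge\sqrt{|\beta|},\qquad |1-\lambda_2|\ge\frac{1+\beta}2,\qquad (1-\lambda_1)(1-\lambda_2)=(1-\beta)(1-\rho).$$

Consequently

$$1-|\lambda_1|\le\min\Bigl\{1-\beta^2,\ \frac{2(1-\beta)\gamma}{1+\beta}\Bigr\}\le\frac3\kappa.$$

Theorem 4 thus shows that the local rate holds globally, up to a constant in the exponent. For small $\gamma$, we have $\kappa\approx19/\gamma$ at $\beta=0.9$ and $\kappa\approx1/\gamma$ at $\beta=0$. At $\beta=\sqrt\gamma-1$, we have $\kappa\le2/\sqrt\gamma$.

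**Corollary 1 (Nonnegative targets).** *Let $r=1$, and let $V$ be entrywise nonnegative and satisfy Assumption 1. Let $Q_0$ be a positive multiple of the all-one vector, as in [1]. Take $\beta_0=0$ and then $\beta_t=\sqrt\gamma-1$. For every $\delta\in(0,1)$,*

$$\bigl\||P_t||Q_t|^\top-V_1\bigr\|\le\delta\sigma_1\qquad\text{whenever}\qquad t\ge1+\frac{100}{\sqrt\gamma}\ln\frac{8n}{\delta^2}.$$

*Proof.* The leading right singular vector can be taken to be a nonnegative unit vector, so its entries sum to at least one. Hence $\tau^2\le n-1$. Now (14) gives $F_t\le\delta^2\sigma_1^2/4$. Apply (7) and Section IV-B. ∎

Negative decays are necessary for this speed-up, and its order cannot be improved.

**Proposition 2.** *Let $r=1$ and $\beta_0=0$.*

1. *On every instance satisfying Assumptions 1 and 2, decays $\beta_t\in[0,1)$ give an angle $\theta_t$ at least as large as that of the power method $\beta_t\equiv0$. In particular, if $\sigma_2=\dots=\sigma_d$, then $\tan\theta_t\ge\tau(1-\gamma)^{t/2}$.*
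2. *For all $\gamma\in(0,1/2]$, $\tau>0$ and $t\ge1$, there is an instance of dimension $t+2$ with these parameters on which $\tan\theta_t\ge\tau e^{-2t\sqrt\gamma}$. This holds for every real decay sequence for which $Y_t$ is defined and nonzero.*

**Remark (Iteration complexity).** Let $r=1$, $\gamma\le1/2$ and $\delta\le\tau/2$. The best worst-case number of steps to reach $\tan\theta_t\le\delta$ is $\Theta(\gamma^{-1}\ln(\tau/\delta))$ with decays in $[0,1)$. With decays in $(-1,1)$, it is $\Theta(\gamma^{-1/2}\ln(\tau/\delta))$.

## VI. Related work

The closest result is that of Oseledets, Rakhuba and Uschmajew [4], who extend Young's theory of over-relaxation [5] to low-rank problems. For (1), their optimal parameter is $1-\beta=2/(1+\sqrt\gamma)$. They cover general strongly convex costs, but their rate is asymptotic and their neighborhood is not quantified. For the Euclidean cost, Theorems 3 and 4 give explicit bounds from every nondegenerate start.

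The $\gamma^{-1/2}$ rate is classical for other algorithms, including block Lanczos [10] and the momentum power method [11]. Alimisis, Vary and Vandereycken [12] obtain it for a Nesterov method on the Grassmann manifold, from an initial distance that shrinks as the $3/4$ power of the gap. We do not improve on the rate of Lanczos. Our results show that rule (2) attains its dependence on the gap through the decay alone.

Several of our tools have earlier sources. For $r=1$ and $\beta=-1$, recursion (3) is a map of McMillan type, of the kind shown to be integrable by Suris [6]; see also Moser and Veselov [7]. The form (5) adapts the conserved quantities of these systems to damped steps and to higher rank. Recurrence (11) is standard for matrix orthogonal polynomials [8]. The integration by parts in (12) is Freud's device for deriving nonlinear recurrences from a weight [9]. The test polynomial in Appendix A follows the Kaniel–Paige–Saad analysis of Lanczos [10], and part 2 of Proposition 2 is the classical Chebyshev argument. We have not seen alternating least squares identified with the polynomials of (9) before.

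## VII. Conclusion

For a fixed target with a spectral gap, the alternating rule of Alada is globally accelerated by negative decays. At rank one, a constant decay after one exact step attains the optimal order. At higher rank, an exactly solvable schedule with restarts gives the same dependence on the gap. We do not know whether the factor $r$ in Theorem 3 is necessary, or whether a constant decay is globally accelerated from a random start when $r\ge2$.

## Appendix A: Proof of Theorem 2

For the Legendre schedule, (6) reads $(t+1)^2F_{t+1}=t^2F_t+(2t+1)D_t$. Summing gives

$$F_T=\sum_{k\le r}\sigma_k^2(1-a_k),\qquad a_k=\frac1{T^2}\sum_{t<T}(2t+1)(\Pi_t)_{kk}.\tag{15}$$

We bound each $a_k$ from below through (10).

**Step 1: a Legendre kernel.** For $N\ge1$, let

$$g=\sum_{t<N}(2t+1)L_t,\qquad K=\sum_{t<N}(2t+1)L_t^2.$$

Then $g(1)=N^2$ and $\frac12\int_{-1}^1g^2=N^2$. With $L_{-1}=0$, we have the standard identities

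$$L_{t+1}'-L_{t-1}'=(2t+1)L_t,\qquad L_{t+1}'+L_{t-1}'=L_t+2xL_t'.$$

Summing the first gives $g=L_N'+L_{N-1}'$. Summing their product gives $(xK)'=(L_N')^2+(L_{N-1}')^2$. Since $L_N'L_{N-1}'$ is odd and $K$ is even,

$$\frac12\int_{-1}^1g(sx)^2\,ds=K(x).$$

The sharpened Bernstein inequality [13] states that, for $t\ge0$ and $|x|<1$,

$$(2t+1)L_t(x)^2\le\frac{4}{\pi\sqrt{1-x^2}}.$$

Hence

$$\frac12\int_{-1}^1g(sx)^2\,ds\le\frac{4N}{\pi\sqrt\gamma}\qquad(0\le x\le\rho).\tag{16}$$

**Step 2: a Chebyshev filter.** For an integer $\ell\ge0$, let $h(x)=C_\ell(x/\rho)/C_\ell(1/\rho)$, or $h(x)=x^\ell$ if $\rho=0$. Then $h(1)=1$ and $|h|\le1$ on $[-1,1]$. Since $\operatorname{arccosh}(1/\rho)=\operatorname{artanh}\sqrt\gamma\ge\sqrt\gamma$, we also have $|h|\le1/\cosh(\ell\sqrt\gamma)$ on $[-\rho,\rho]$.

**Step 3: the test polynomial.** Fix $k\le r$ and $\ell<T$, put $N=T-\ell$, and take

$$f(y)=g(y/\sigma_k)\,h(y/\sigma_k)\,v,\qquad v=(Y_0^{\rm top})^{-1}e_k.$$

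Its degree is less than $T$. We have $\xi_k^\top v=1$, $\xi_i^\top v=0$ for the other $i\le r$, and $\sum_{j>r}(\xi_j^\top v)^2=\tau_k^2$. Also $\sigma_j/\sigma_k\le\rho$ for $j>r$. By (16),

$$\xi_k^\top f(\sigma_k)=N^2,\qquad\langle f,f\rangle\le N^2+b,\qquad b=\frac{4N\tau_k^2}{\pi\sqrt\gamma\cosh^2(\ell\sqrt\gamma)}.$$

Identity (10) now gives $T^2a_k\ge N^4/(N^2+b)\ge N^2-b$. Since $T^2-N^2\le2T\ell$,

$$T\sqrt\gamma\,(1-a_k)\le2\ell\sqrt\gamma+\frac{4\tau_k^2}{\pi\cosh^2(\ell\sqrt\gamma)}.\tag{17}$$

This also holds for $\ell\ge T$, because $a_k\ge0$.

**Step 4: the choice of $\ell$.** If $\tau_k\le2$, take $\ell=0$. Since $x/\ln(1+x)$ is increasing, the right side of (17) is at most

$$\frac{16}{\pi\ln5}\ln(1+\tau_k^2)\le4\ln(1+\tau_k^2).$$

If $\tau_k>2$, take $\ell=\lceil\ln(2\tau_k)/\sqrt\gamma\,\rceil$, so that $\cosh(\ell\sqrt\gamma)\ge\tau_k$. The right side is then at most

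$$\ln\tau_k^2+2\ln2+2+\frac4\pi\le\ln\tau_k^2+3\ln5\le4\ln(1+\tau_k^2).$$

Substituting into (15) proves the middle inequality of (13). The first follows from (6), and the last from $\tau_k\le\tau$. ∎

## Appendix B: Proof of Theorem 3

All decays lie in $(-1,0]$. So $F_t$ and the Euclidean error are nonincreasing as long as the iteration is defined. In this proof, $Z$ and $\tau_k$ refer to the iterate at the start of the cycle under discussion, while $\tau$ keeps its initial value.

**Phase 1.** A step with zero decay multiplies the range of $Y_t$ by $\Sigma$. It keeps the top block invertible and multiplies the norm of column $k$ of $Z$ by at most $\sigma_r/\sigma_k$. Put $N_0=\lceil1+\Lambda\rceil$ and $x=\sigma_k^2/\sigma_r^2\ge1$. After $N_0$ steps,

$$\sigma_k^2\ln(1+\tau_k^2)\le\sigma_r^2\,\psi(x),\qquad\psi(x)=x\ln(1+\tau^2x^{-N_0}).$$

With $w=\tau^2x^{-N_0}\le\tau^2$, we have

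$$(1+w)\psi'(x)=(1+w)\ln(1+w)-N_0w\le w\bigl(1+\ln(1+w)-N_0\bigr)\le0.$$

Thus $\psi(x)\le\psi(1)\le\Lambda$.

**Phase 2.** The long cycle is well defined by Theorem 1. By Theorem 2 and the bound from Phase 1, it ends with $F_t\le\sigma_r^2/4$.

**Phase 3.** Suppose that a cycle starts at time $t$ with $F_t\le\sigma_r^2/4$. Let $A$ be the upper left $r\times r$ block of $\Pi_t$. Then $A\preceq I$ and $\sigma_r^2\operatorname{tr}(I-A)\le D_t\le\sigma_r^2/4$, so $A\succeq\frac34I$. The top block of $Y_t$ is therefore invertible, and the cycle is well defined.

Since $A=(I+Z^\top Z)^{-1}$, we have $Z^\top Z=A^{-1}-I\preceq\frac43(I-A)$. Hence

$$\sum_{k\le r}\sigma_k^2\ln(1+\tau_k^2)\le\sum_{k\le r}\sigma_k^2\tau_k^2\le\tfrac43D_t\le\tfrac43F_t.$$

By Theorem 2, a cycle of length at least $16/\sqrt\gamma$ reduces $F_t$ by a factor of at least $3$.

After $i$ such cycles, and at all later times, (7) gives $\|U_t-V_r\|^2\le3^{-i}\sigma_r^2$. It suffices to take $i=\lceil2\ln(1/\delta)\rceil$. The total number of steps is at most

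$$3\Lambda+\frac{17r\Lambda}{\sqrt{\hat\gamma}}+\frac{17\,(1+2\ln(1/\delta))}{\sqrt{\hat\gamma}}\le\frac{37\,(r\Lambda+\ln(1/\delta))}{\sqrt{\hat\gamma}}.\qquad∎$$

## Appendix C: Proof of Theorem 4

Dividing $V$ and $P_t$ by $\sigma_1$ preserves (2), so we assume $\sigma_1=1$. Put $S=\operatorname{diag}(\sigma_2,\dots,\sigma_d)$ and $\Gamma=I-S^2\succeq\gamma I$.

**Step 1: coordinates.** This step holds for any decays in $[-1,1]$ with $\beta_0=0$. Let $u_t$ be the product of the first entries of $Y_{t-1}$ and $Y_t$. By (5) and (6), as long as the iteration is defined,

$$(1-u_t)^2\le F_t\le F_1=D_0<1\qquad(t\ge1).$$

So $u_t>0$ and the first entry of $Y_t$ is nonzero. By induction, the iteration never breaks down.

Write $Y_t$ as a multiple of $(1,z_t^\top)^\top$, and put $c_t=1/(1+\|z_t\|^2)=1-D_t$. Then $z_1=Sz_0$. For $t\ge1$, multiplying (3) by the first entry of $Y_t$ gives

$$u_{t+1}=\beta_tu_t+(1-\beta_t)c_t,\qquad u_{t+1}z_{t+1}=\beta_tu_tz_{t-1}+(1-\beta_t)c_tSz_t.\tag{18}$$

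**Step 2: the decrease in one step.** From now on $t\ge1$ and $\beta_t=\beta$. Define

$$w_t=u_t(z_{t-1}-Sz_t),\qquad\alpha_t=\frac{u_t}{c_t}-1,\qquad b_t=\frac{w_t^\top\Gamma^{-1}w_t}{c_t},\qquad E_t=\alpha_t^2+b_t.$$

The first row of $R_t\Pi_t$ is $(c_t-u_t)(1,z_t^\top)$, with squared norm $c_t\alpha_t^2$. The numerators in (5) are the same for $R_t\Pi_t$ as for $R_t$, namely the squared entries of $w_t$. So (6) becomes

$$1-F_t=c_t(1-E_t),\qquad F_t-F_{t+1}=(1-\beta^2)c_tE_t.$$

It follows that $E_t<1$ and $\max\{D_t,E_t\}\le F_t\le D_t+E_t$.

Let $O_t=F_t/(1-F_t)$. Since $1-F_{t+1}\le c_t$, we have $O_t-O_{t+1}\ge(1-\beta^2)E_t/(1-F_t)$. Hence, for $t\ge a\ge1$ with $F_a>0$,

$$O_{t+1}\le O_t\exp\bigl(-(1-\beta^2)E_t/F_a\bigr).\tag{19}$$

**Step 3: a telescoping lower bound for $E_t$.** By (18), $u_{t+1}(z_{t+1}-Sz_t)=\beta w_t$. Therefore

$$w_{t+1}+\beta Sw_t=u_{t+1}\Gamma z_t.$$

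Multiply by $z_t^\top\Gamma^{-1}$, and substitute $z_t=Sz_{t+1}+w_{t+1}/u_{t+1}$ in the first term. Note that $u_{t+1}=c_t(1+\beta\alpha_t)=c_{t+1}(1+\alpha_{t+1})$. With $W_t=z_t^\top\Gamma^{-1}Sw_t$, we obtain

$$(1+\beta\alpha_t)D_t=W_{t+1}+\beta W_t+\frac{b_{t+1}}{1+\alpha_{t+1}}.\tag{20}$$

Put $\mu=(1+\beta)^2/\gamma$. We estimate the terms of (20) as follows.

- Since $|\alpha_t|\le(1+\alpha_t^2)/2$ and $D_t\le1$, the left side is at least $(D_t-E_t)/2$.
- Since $b_{t+1}\le E_{t+1}(1-\alpha_{t+1}^2)$ and $|\alpha_{t+1}|<1$, the last term is at most $2E_{t+1}$.
- By Cauchy–Schwarz, $|W_t|\le\sqrt{D_tE_t/\gamma}$. Hence $|W_t|\le F_t/\sqrt\gamma$ and $(1+\beta)|W_t|\le D_t/4+\mu E_t$.

Writing $\beta W_t=-W_t+(1+\beta)W_t$ in (20), we conclude that

$$F_t\le D_t+E_t\le4(W_{t+1}-W_t)+(3+4\mu)E_t+8E_{t+1}.$$

Sum over $t=a,\dots,a+M-1$. Because $F_t$ is nonincreasing,

$$MF_{a+M}\le\frac{8F_a}{\sqrt\gamma}+11(1+\mu)\sum_{t=a}^{a+M}E_t.\tag{21}$$

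**Step 4: halving.** By the arithmetic–geometric mean inequality,

$$\kappa=\frac{1+\mu}{1-\beta^2}\ge\frac{2}{(1-\beta)\sqrt\gamma}\ge\frac1{\sqrt\gamma}\ge1.$$

Take $M=\lceil32\kappa\rceil$. If $F_{a+M}\le F_a/2$, then $O_{a+M+1}\le O_a/2$. Otherwise $F_a>0$, and (21) gives

$$\frac{1-\beta^2}{F_a}\sum_{t=a}^{a+M}E_t\ge\frac8{11}>\ln2.$$

In that case (19) yields $O_{a+M+1}\le O_a/2$ as well.

So $O_t$ at least halves every $M+1\le34\kappa$ steps. Finally, $O_1=\tau^2$, $\tan^2\theta_t=D_t/(1-D_t)\le O_t$, and $(\ln2)/34>1/50$. This proves (14). ∎

## Appendix D: Proof of Proposition 2

**Part 1.** We use Step 1 of Appendix C. After changing the signs of coordinates, we may assume $z_0\ge0$ entrywise. For $\beta_t\in[0,1)$, (18) shows that $z_{t+1}$ is a convex combination of $z_{t-1}$ and $Sz_t$. The entries of $S$ lie in $[0,1)$, so induction gives $z_t\ge S^tz_0$ entrywise. The power method gives equality, and $\tan\theta_t=\|z_t\|$.

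**Part 2.** Let $y_i=\rho\cos(i\pi/t)$ for $i=0,\dots,t$. Lagrange interpolation provides weights $\nu_i$ such that $\varphi(1)=\sum_i\nu_i\varphi(y_i)$ for all polynomials $\varphi$ of degree at most $t$. The weight $\nu_i$ has sign $(-1)^i$. Taking $\varphi(y)=C_t(y/\rho)$ gives

$$A:=\sum_i|\nu_i|=C_t(1/\rho)\le e^{t\operatorname{artanh}\sqrt\gamma}\le e^{2t\sqrt\gamma}.$$

Choose the singular values $1,|y_0|,\dots,|y_t|$. Let the corresponding entries of $Y_0$ be $1$ and $\tau\sqrt{|\nu_i|/A}$. By (3) and $\beta_0=0$, we have $Y_t=\varphi(\Sigma)Y_0$ for an even or odd polynomial $\varphi$ of degree at most $t$. Cauchy–Schwarz gives $\varphi(1)^2\le A\sum_i|\nu_i|\varphi(y_i)^2$. If $\varphi(1)=0$, then $\tan\theta_t=\infty$. Otherwise,

$$\tan^2\theta_t=\frac{\tau^2\sum_i|\nu_i|\varphi(y_i)^2}{A\,\varphi(1)^2}\ge\frac{\tau^2}{A^2}.\qquad∎$$
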